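# Entanglement scaling below the critical disorder in $k$-local spin Hamiltonians of growing locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the ground-state entanglement of all-to-all Hamiltonians on $L$ spins whose terms act on exactly $k$ spins, with Gaussian couplings of mean parameter $\mu<0$ and disorder strength $\sigma$. We assume $\ln L\ll k\le L/2$ and hold $r=\sigma^2/\sigma_c^2\in(0,1)$ fixed, where $\sigma_c=|\mu|(1-e^{-4k^2/3L})^{1/2}$. With probability tending to one, a single explicit formula gives the leading-order entropy across every cut into two extensive parts. The entropy is of order $(L/k)\ln k$ for $k\ll\sqrt L$, is of order $k\ln(L/k)$ for $\sqrt L\lesssim k\ll L$, and obeys a volume law for $k\propto L$. The formula is also a lower bound for every pure state whose energy is within $o(L)$ of the ground energy. In particular, the half-system entropy of such states is at least $(r/5)\sqrt L\ln L$ throughout this range of $k$. This order is attained in the double-scaling limit.

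## I. Introduction

Ground states are often far less entangled than states in the bulk of the spectrum. Gapped chains obey an area law [1]. Nondegenerate gapped ground states of fully connected models with mean-field couplings obey a logarithmic bound, and Kim and Kuwahara recently constructed a two-body model that exceeds this bound once the couplings are strengthened [2]. Much less is known when strong, noncommuting disorder competes with an ordering term.

Dowarah [3] studied this competition in exactly $k$-local Hamiltonians whose Gaussian couplings have a nonzero mean. For $k\gg\sqrt L$, that work places the closing of the gap at $\sigma\approx|\mu|$. It also reports, from exact diagonalization at $L=10$ and $11$, that the ground state has low entropy until it joins the bulk. We ask how low this entropy can remain at large $L$.

Several ingredients of the answer are known. At $\mu=0$ and fixed $k^2/L$, the density of states is $q$-Gaussian [4], and disorder averages are described by a $q$-deformed oscillator acting on chords [5]. The oscillator with an added potential $q^{\hat n}$ describes branes in the double-scaled Sachdev–Ye–Kitaev (SYK) model. Its coherent states, bound states and chord-number distribution appear in Refs. [6–9]. Basu, Kothari and Midha [10] and He [11] proved sharp bounds on the SYK energy. We borrow from Ref. [10] the idea of representing couplings by bosons and diagonalizing the matrix of commutation signs. Their bound for spins loses a factor of order $\sqrt k$, so we derive the estimate we need in Appendix A. The complexity of preparing low-energy states at $\mu=0$ is studied in Ref. [12]. We know of no earlier asymptotic formula or growing lower bound for the ground-state entanglement of the model of Ref. [3].

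In this work we compute that entanglement to leading order, for $\ln L\ll k\le L/2$ and any fixed fraction $\sigma/\sigma_c\in(0,1)$. Every low-energy state turns out to be as entangled as its distribution of magnetization permits. The results concern individual disorder samples, and the proof uses no estimate of the spectral gap.

Section II fixes the notation. Section III states the theorem and proves it in two parts: Part I describes the low-energy states, and Part II computes their entanglement. The appendices contain the operator estimates.

## II. Model and definitions

Let $\mathcal P_j$ be the set of Pauli strings acting on exactly $j$ spins. Put $M_j=|\mathcal P_j|=3^j\binom Lj$ and $M=M_k$. The Hamiltonian of Ref. [3] is $H=\sum_{P\in\mathcal P_k}J_PP$, with independent normal couplings of mean $\mu L/[3^{k/2}\binom Lk]$ and variance $\sigma^2L^2/M$. We take $\mu<0$ and define

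$$
\alpha=\frac{k^2}{L},\quad q=e^{-4\alpha/3},\quad \gamma=1-q,\quad \theta=1-\frac{4k}{3L},\quad \sigma_c=|\mu|\sqrt\gamma,\quad r=\frac{\sigma^2}{\sigma_c^2}.
$$

Rotate every spin so that $(1,1,1)/\sqrt3$ becomes the $z$ axis. This changes neither the entanglement nor the law of the disorder, and gives

$$
\mathcal H\equiv-\frac{H}{|\mu|L}=D+\sqrt r\,V,\qquad D=\binom Lk^{-1}\sum_{|S|=k}\prod_{i\in S}Z_i,\qquad V=\sqrt{\frac\gamma M}\sum_{P\in\mathcal P_k}g_PP, \tag{1}
$$

with independent standard Gaussians $g_P$. The ground state of $H$ maximizes $\mathcal H$.

Throughout, $r\in(0,1)$ is fixed, $k/\ln L\to\infty$ and $k\le L/2$. Positive constants $c,C$ may depend on the fixed parameters. For vectors and operators, $o(\cdot)$ refers to the norm.

*Entropies.* Label basis states by $z\in\{0,1\}^L$, with magnetization $m=1-2|z|/L$. Let $h$ be the binary entropy in nats. For a set of sites $A$, write $h_A(z)=h(|z_A|/|A|)$, and write $h(z)=h(|z|/L)$. Subadditivity and concavity give

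$$
h_A(z+z')\le h_A(z)+h_A(z'),\qquad |A|h_A(z)\le Lh(z),\qquad |h(p)-h(p')|\le h(|p-p'|), \tag{2}
$$

where strings are added modulo 2. The natural scales are

$$
\ell=\min(k,L/k),\qquad W=L/\ell,\qquad h_*=\ln(e\ell)/\ell .
$$

They satisfy $\gamma\asymp k/W$ and $Lh_*\ge W\ge\sqrt L$. For $0<\delta<1$, put $\delta'=\delta\ln(e/\delta)$. Then

$$
h(\delta/\ell)\le\delta'h_*,\qquad h(z)\le[1+\ell(1-|m|)]\,h_* . \tag{3}
$$

*The disorder-free term.* The eigenvalue of $D$ on $|z\rangle$ is $\mathbb E(-1)^J$, where $J$ is the overlap of $z$ with a random $k$-set. A hypergeometric variable is a sum of independent Bernoulli variables [13]. Here their parameters satisfy $\sum p_i=k(1-m)/2$ and $\sum p_i(1-p_i)=k(L-k)(1-m^2)/[4(L-1)]$. Since $D=\prod(1-2p_i)$,

$$
|D|\le e^{-\frac k2(1-k/L)(1-m^2)},\qquad D=e^{-k(1-m)}+o(1)\ \text{ if } k=o(L),\ k(1-m)=O(1). \tag{4}
$$

*Gaussian tools.* Hermite expansion identifies square-integrable functions of $g$ with a bosonic Fock space, on which $g_P=b_P+b_P^\dagger$ [14]. Let $\mathcal F_N$ be the space with at most $N$ bosons, tensored with the spins.

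Suppose a matrix polynomial $Z(g)$ has degree at most $d$, and its compression to $\mathcal F_{nd}$ has norm at most $\lambda$. Applying $n$ alternating factors $Z,Z^\dagger$ to the vacuum gives $\mathbb E\operatorname{Tr}(Z^\dagger Z)^n\le2^L\lambda^{2n}$. Hence

$$
\mathbb P\big(\|Z(g)\|>t\lambda\big)\le2^Lt^{-2n}. \tag{5}
$$

We also use hypercontractivity [14]. A scalar or vector polynomial $X(g)$ of degree at most $d$ satisfies

$$
\|X\|_{L^j}\le(j-1)^{d/2}\|X\|_{L^2}\quad(j\ge2),\qquad \|X\|_{L^2}\le3^d\|X\|_{L^1}. \tag{6}
$$

## III. Results

Define a probability distribution on $n=0,1,2,\dots$ and an entropy per site by

$$
\pi_n\propto\frac{r^n}{(1-q)(1-q^2)\cdots(1-q^n)},\qquad s=\sum_{n\ge0}\pi_nh_n,\qquad h_n=h\Big(\frac{1-\theta^n}2\Big). \tag{7}
$$

Let $E_{\rm gs}$ be the ground energy, and fix any sequence $0\le\epsilon_L\to0$. A unit vector $\psi$ is *low-energy* if $\langle\psi|H|\psi\rangle\le E_{\rm gs}+\epsilon_L|\mu|L$. We denote its von Neumann entanglement entropy by $S_A(\psi)$.

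**Theorem.** *Let $k/\ln L\to\infty$ and $k\le L/2$. Fix $r\in(0,1)$, $c_0\in(0,1/2)$ and $\varepsilon>0$. With probability tending to one, the following hold simultaneously for all $A$ with $c_0L\le|A|\le L/2$.*

*(a) Every low-energy state satisfies $S_A\ge(1-\varepsilon)|A|s$.*

*(b) Every low-energy eigenstate, including every ground state, also satisfies $S_A\le(1+\varepsilon)|A|s$.*

The four regimes of Eq. (7) are as follows.

| Locality | Entropy per site $s$, to leading order |
|---|---|
| $\ln L\ll k\ll\sqrt L$ | $\dfrac{\ln k}{2k}\ln\dfrac1{1-r}$ |
| $k\asymp\sqrt L$ | $\dfrac{\sqrt\alpha\,\ln L}{3\sqrt L}\displaystyle\sum_{j\ge0}\frac{rq^j}{1-rq^j}$ |
| $\sqrt L\ll k\ll L$ | $\dfrac{2k}{3L}\,\dfrac r{1-r}\ln\dfrac Lk$ |
| $k/L\to\kappa\in(0,1/2]$ | $(1-r)\displaystyle\sum_{n\ge1}r^n\,h\Big(\frac{1-(1-4\kappa/3)^n}2\Big)$ |

**Corollary.** *Under the same assumptions, with probability tending to one, every low-energy state satisfies*

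$$
S_A\ge\frac r5\sqrt L\,\ln L\qquad\text{for all } A \text{ with } |A|=\lfloor L/2\rfloor .
$$

*The ground state attains this order when $k\asymp\sqrt L$.*

In the proofs we pass to a subsequence on which $\alpha\to\alpha_0\in[0,\infty]$. All errors are uniform over low-energy states.

## Part I: Low-energy states

### A. A deformed oscillator

A random string flips each of its sites with probability $2/3$. It therefore sends magnetization $m$ to a value $m'$ with mean $\theta m$. Call the transition $m\to m'$ *typical* if

$$
|m'-\theta m|\le\eta\equiv C_1\sqrt{k\ln L}/L .
$$

By Hoeffding's inequalities for independent variables and for sampling without replacement [15], we can fix $C_1$ so that an atypical transition has probability at most $L^{-40}$ from any basis state. Note that $\eta=o(k/L)$.

If an operator $T$ contains only typical transitions and $f$ is Lipschitz, then

$$
\|f(m)T-Tf(\theta m)\|\le C\eta\operatorname{Lip}(f)\|T\|. \tag{8}
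$$

To see this, divide the values of $m$ into intervals of length $\eta$. Each block of the difference obeys the bound. Since $\theta\ge1/3$, each block row and column has $O(1)$ nonzero blocks.

Put $\tau=3\eta/(1-\theta)=o(1)$, and let $\chi$ project onto $|m|\ge\tau$. Define $v^\dagger$ by keeping those matrix elements of $V$ that describe typical transitions starting from $|m|\ge\tau$.

We also need a smooth majorant of $D$. If $\alpha_0<\infty$, set $p=k$. If $\alpha_0=\infty$, choose $p$ with $L/k\ll p\ll\min(k,1/\eta)$. With $x=|m|^p$, Eq. (4) and the definitions give

$$
|D|\le x+o(1),\qquad \theta^p=q+o(\gamma),\qquad p\eta=o(\gamma),\qquad p\ge\ell. \tag{9}
$$

**Proposition 1.** *With probability tending to one, $\|v\|\le1+o(1)$, $\|V\|\le2+o(1)$, and the largest eigenvalue of $\mathcal H$ is $1+r+o(1)$. Moreover,*

$$
vv^\dagger=\chi(\gamma+q\,v^\dagger v)\chi+o(\gamma), \tag{10}
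$$

*and every unit vector $\psi$ satisfies*

$$
\|(v-\sqrt r)\psi\|^2+\|(1-\sqrt r\,v^\dagger-x)\psi\|^2\le C\langle\psi|1+r-\mathcal H|\psi\rangle+o(1). \tag{11}
$$

The proof is in Appendix B. The eigenvalue $1+r$ meets the bound $2\sqrt r$ on the disorder term at $r=1$. For $k\gg\sqrt L$ this is the critical point $\sigma_c\approx|\mu|$ of Ref. [3].

For the rest of Part I we work on the event of Proposition 1. Low-energy states then obey

$$
v\psi=\sqrt r\,\psi+o(1),\qquad (1-\sqrt r\,v^\dagger)\psi=x\psi+o(1). \tag{12}
$$

Equations (8) and (9) also give

$$
xv^\dagger=q\,v^\dagger x+o(\gamma). \tag{13}
$$

### B. Distribution of the magnetization

The weights in Eq. (7) satisfy $\pi_n(1-q^n)=r\pi_{n-1}$. Thus $\pi_n\le\sqrt r\,\pi_{n-1}$ for $n\ge C/\gamma$, and so $\sum\pi_n(\gamma n)^2\le C$. Summing the recursion gives $\sum\pi_n(1-q^n)=r$, so $\gamma n\ge r/2$ with probability at least $r/2$. Since $1-\theta^n\asymp\min(1,\gamma n/\ell)$, we obtain

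$$
s\asymp h_*,\qquad \sum_n\pi_nh_n^2\le Ch_*^2. \tag{14}
$$

**Lemma 2.** *For each fixed $K$, a low-energy state satisfies*

$$
\langle\min(h(z),Kh_*)\rangle=\sum_n\pi_n\min(h_n,Kh_*)+o(h_*).
$$

*A low-energy eigenstate also satisfies $\langle h(z)^2\rangle\le Ch_*^2$.*

*Proof.* Let $f$ be bounded, with Lipschitz constant $O(p)$. Equations (12) and (8) give

$$
\langle(1-x)f(m)\rangle=\sqrt r\,\langle f(m)v^\dagger\rangle+o(1)=r\langle f(\theta m)\rangle+o(1). \tag{15}
$$

Suppose $\alpha_0<\infty$. Taking $f=x^j$ gives $\langle x^{j+1}\rangle=(1-rq^j)\langle x^j\rangle+o(1)$. The moments of $q^n$ under $\pi$ satisfy this recursion exactly, and $\theta^{kn}=q^n+o(1)$ uniformly in $n$.

Suppose $\alpha_0=\infty$. Taking $f=1$ gives $\langle x\rangle=1-r+o(1)$. Next take $f=|m|^{\ell j}$. Since $p\gg\ell$, we have $xf=x+o(1)$, and hence

$$
\langle|m|^{\ell j}\rangle=\frac{1-r}{1-r\theta^{\ell j}}+o(1).
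$$

These are the moments of $\theta^{\ell n}$ under the geometric law $(1-r)r^n$, which is the limit of $\pi$.

In both cases, $|m|^\ell$ and $\theta^{\ell n}$ have asymptotically the same law. That law is tight in $(0,1]$, because $\theta^{\ell n}\ge e^{-C\gamma n}$. By Eqs. (2) and (3), the functions expressing $h(z)/h_*$ in terms of $|m|^\ell$ are equicontinuous on compact subsets of $(0,1]$. The first claim follows.

Now let $\mathcal H\psi=E\psi$, and put $\nu=\ell(1-|m|)$. Then

$$
(E-\sqrt r\,V)\nu\psi=\nu D\psi+\sqrt r\,[\nu,V]\psi .
$$

The operator $E-\sqrt r\,V$ is at least $(1-\sqrt r)^2-o(1)$. Equation (4) gives $\|\nu D\|\le C$. Since $V$ changes $m$ by at most $2k/L$, the block argument used for Eq. (8) gives $\|[\nu,V]\|\le C\ell k/L\le C$. Thus $\|\nu\psi\|\le C$, and Eq. (3) finishes the proof. ∎

### C. Reduction to nearly polarized states

Call a vector $\xi$ *$\delta$-polarized* if $\|\xi\|\le1$ and $\xi$ is supported on $1-|m|\le\delta/\ell$.

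**Lemma 3.** *Fix $\delta\in(0,1)$. There is a polynomial $F$ in $v,v^\dagger$ of degree at most $d=\lceil C_\delta/\gamma\rceil$, with deterministic coefficients of absolute sum at most $e^d$, that has the following property for large $L$. Every low-energy state satisfies $\|\psi-F\xi\|\le\delta$ for some $\delta$-polarized $\xi$.*

*Proof for $\alpha_0>0$.* Multiplying the second relation in Eq. (12) by $x^j$ gives $(1-\sqrt r\,q^jv^\dagger)x^j\psi=x^{j+1}\psi+o(1)$. Thus, for fixed $J$,

$$
\psi=\prod_{j=0}^{J-1}(1-\sqrt r\,q^jv^\dagger)^{-1}\,x^J\psi+o(1).
$$

The product is bounded uniformly in $J$, because $q$ stays away from 1. Let $\xi$ be the part of $x^J\psi$ supported on $1-|m|\le\delta/\ell$. The remaining part has norm at most $e^{-J\delta}$. Choose $J$ large, and truncate the power series of the product at a large fixed degree.

*Proof for $\alpha_0=0$.* Here $p=\ell=k$ and $\gamma\to0$. By Eq. (15), the distribution of $x$ concentrates at $1-r$. After changing $\psi$ by $o(1)$, we may therefore assume that it is supported on $|m|\ge3/4$. Consider the unitary evolution

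$$
\psi_t=e^{tG}\psi,\qquad G=(v-v^\dagger)/\gamma,\qquad 0\le t\le t_*=\operatorname{artanh}\sqrt r .
$$

Reaching $|m|<1/2$ takes more than $L/(8k)$ applications of $G$, whereas $\|G\|\le CL/k^2$. The Taylor series thus bounds that component of $\psi_t$ by $(C/k)^{L/(8k)}=o(\gamma)$. We may consequently drop the cutoffs in Eq. (10):

$$
[v,v^\dagger]\psi_t=\gamma(1-v^\dagger v)\psi_t+o(\gamma). \tag{16}
$$

Put $\zeta_t=\tanh(t_*-t)$, so that $\dot\zeta_t=-(1-\zeta_t^2)$. Equation (16) gives

$$
\frac d{dt}(v-\zeta_t)\psi_t=G(v-\zeta_t)\psi_t+(v^\dagger v-\zeta_t^2)\psi_t+o(1).
$$

It also gives $\|(v^\dagger-\zeta_t)\psi_t\|^2=\|(v-\zeta_t)\psi_t\|^2+o(1)$. The second term on the right therefore has norm at most $C\|(v-\zeta_t)\psi_t\|+o(1)$. Since $G$ is anti-Hermitian, Grönwall's inequality and Eq. (12) yield $v\psi_t=\zeta_t\psi_t+o(1)$.

By Eq. (13), $[x,G]=xv+v^\dagger x+o(1)$. Hence $\frac d{dt}\langle x\rangle_t=2\zeta_t\langle x\rangle_t+o(1)$, with solution $\langle x\rangle_t=1-\zeta_t^2+o(1)$. At $t_*$ this tends to 1, so $\psi_{t_*}$ is within $o(1)$ of a $\delta$-polarized vector. Take $F$ to be the Taylor polynomial of $e^{-t_*G}$ of degree $\lceil C/\gamma\rceil$, with $C$ large. ∎

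## Part II: Entanglement and its scaling

### D. Purity in a magnetization sector

Let $B$ be the complement of $A$. A *sector* $\omega$ fixes $|z_A|$ and $|z_B|$. Write $\Pi_\omega$ for its projector and $h_\omega$ for the value of $h(z)$ on it. Regard a vector $\phi$ as a matrix indexed by $(z_A,z_B)$, so that its Schatten norm $\|\phi\|_4^4$ is the unnormalized purity.

Bounding entropy through an averaged purity goes back to Lubkin [16]. Here we must first remove the rare terms whose spin flips are unevenly divided by the cut.

**Lemma 4.** *Fix $\delta$, and let $F$ be as in Lemma 3. With probability tending to one, for every $A$ with $c_0L\le|A|\le L/2$ there is an operator $F_A=F+o(1)$ such that, for all $\delta$-polarized $\xi$ and all sectors $\omega$,*

$$
\|\Pi_\omega F_A\xi\|_4^4\le\exp\big(-|A|h_\omega+6\delta'Lh_*\big). \tag{17}
$$

*Furthermore, $F_A\xi$ is supported on strings satisfying*

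$$
|A|h_A(z)\le|A|h(z)+2\delta'Lh_*. \tag{18}
$$

*Proof.* We have $dk\le CW$ and $k\gg\ln L$. Any factor $L^{O(d)}$ is therefore $e^{o(W)}$.

*Step 1: Wick ordering.* Let $u(P)\in\{0,1\}^L$ record the spins flipped by $P$, and let $X^u$ flip the spins in $u$. Both $v$ and $v^\dagger$ have the form $M^{-1/2}\sum_Pg_PX^{u(P)}\Delta_P$, where each $\Delta_P$ is deterministic, diagonal and of norm at most 1.

Expand each monomial of $F$ in Wick products. A contracted label is summed with weight $1/M$, and its two flip patterns cancel. There are at most $d^d$ partial pairings. Hence $F=\Gamma\sum_{n\le d}F_n$, where $\Gamma=e^{o(W)}$ and

$$
F_n=M^{-n/2}\sum_{P_1,\dots,P_n}{:}g_{P_1}\cdots g_{P_n}{:}\;X^{u(P_1)+\dots+u(P_n)}\Delta_{P_1\dots P_n}.
$$

Each $\Delta_{P_1\dots P_n}$ is again deterministic, diagonal and of norm at most 1.

*Step 2: Removing unbalanced terms.* Call $u$ *balanced* if its densities on $A$ and on $B$ are both within $\delta/\ell$ of $|u|/L$. Then $h_A(u)$ and $h_B(u)$ are within $\delta'h_*$ of $h(u)$. Call a tuple $(P_1,\dots,P_n)$ *good* if every subset sum of its flip patterns is balanced.

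For independent uniform labels, a subset sum has weight at most $dk$ and is uniform given its weight. By Hoeffding's inequality, the fraction of bad tuples is at most

$$
\beta=2^{d+1}\exp\!\Big[-\frac{2(\delta|A|/\ell)^2}{dk}\Big]\le e^{-cW}.
$$

Define $F_n^{\rm good}$ and $F_A$ by deleting the bad tuples.

A Wick product is a sum of $2^n$ normally ordered boson monomials. Move the creation operators onto the bra, and apply Cauchy–Schwarz over all labels, using $\sum_Pb_P^\dagger b_P\le N$ on $\mathcal F_N$. This bounds the compression of $F_n-F_n^{\rm good}$ to $\mathcal F_N$ by $(4N)^{n/2}\sqrt\beta$.

Now use Eq. (5) with $N=Ld$ and $t=4$. The failure probability is at most $8^{-L}$ for each $A$ and $n$. A union bound gives $\|F-F_A\|\le e^{-cW}$ for all $A$.

A basis state $y$ in the support of $\xi$ has $h(y)\le\delta'h_*$. Every string in the support of $F_A|y\rangle$ equals $y+u$ with $u$ balanced. Equation (2) then gives Eq. (18).

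*Step 3: Four replicas.* Fix such a $y$, and put $\phi=\Pi_\omega F_n^{\rm good}|y\rangle$. Then

$$
\|\phi\|_4^4=\sum\phi(z_A,z_B)\,\overline{\phi(z_A',z_B)}\,\phi(z_A',z_B')\,\overline{\phi(z_A,z_B')} .
$$

Number these factors 1 to 4. The expectation is a sum over at most $(4d)^{2d}$ pairings, none of which pairs a factor with itself. For each pairing, the prefactor $M^{-2n}$ turns the sum over labels into an average over $2n$ independent uniform strings. All amplitudes have modulus at most 1.

Let $u_{ij}$ be the sum of the flip patterns of the labels joining factors $i$ and $j$. Factors 1 and 4 agree on $A$, and factors 1 and 2 agree on $B$. A nonzero contribution therefore requires

$$
u'\equiv u_{12}+u_{13}=u_{24}+u_{34}\ \text{ on }A,\qquad u''\equiv u_{14}=u_{13}+u_{23}+u_{24}\ \text{ on }B. \tag{19}
$$

Both $u'$ and $u''$ must be balanced, since they are subset sums for factor 1. Also, $y+u'+u''$ must lie in $\omega$. By Eq. (2) and $|B|\ge|A|$,

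$$
|A|h_A(u')+|B|h_B(u'')\ge|A|(h_\omega-3\delta'h_*). \tag{20}
$$

Apply one uniformly random permutation of $A$ to all labels that make up $u'$. Apply an independent permutation of $B$ to all labels that make up $u''$. This preserves the law of the labels, condition (20), and the right-hand sides of Eq. (19) on $A$ and $B$ respectively.

Given labels that satisfy Eq. (20), the permuted labels satisfy Eq. (19) with probability at most

$$
\binom{|A|}{|u'_A|}^{-1}\binom{|B|}{|u''_B|}^{-1}\le(L+1)^2e^{-|A|(h_\omega-3\delta'h_*)} .
$$

Consequently, $\mathbb E\|\phi\|_4^4\le\exp[-|A|(h_\omega-3\delta'h_*)+o(W)]$.

*Step 4: All cuts and all inputs.* The purity is a nonnegative polynomial of degree at most $4d$. By Eq. (6) with $j=L$, it exceeds its mean by more than a factor $L^{O(d)}$ with probability at most $8^{-L}$. We can therefore take a union bound over $A$, $y$, $\omega$ and $n$.

There are at most $2e^{\delta'Lh_*}$ admissible strings $y$. Expanding $\xi$ in them and using the triangle inequality for $\|\cdot\|_4$ proves Eq. (17). ∎

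### E. Proof of the theorem

Fix $K$ and $\delta$. By Lemmas 3 and 4, a low-energy state $\psi$ lies within $\delta+o(1)$ of a vector $\phi=F_A\xi$.

*Lower bound.* The sector can be measured locally, and local measurements do not increase entanglement on average. Thus $S_A(\psi)\ge\sum_\omega\|\Pi_\omega\psi\|^2S_\omega$, where $S_\omega$ is the entanglement entropy of $\Pi_\omega\psi$ after normalization. Set

$$
\ln R_\omega=|A|\min(h_\omega,Kh_*)-7\delta'Lh_* .
$$

Let $Q_\omega$ project onto those Schmidt vectors on $A$ of this normalized state whose weight exceeds $1/R_\omega$. Its rank is at most $R_\omega$, and

$$
\|\Pi_\omega\psi\|^2S_\omega\ge\big(\|\Pi_\omega\psi\|^2-\|Q_\omega\Pi_\omega\psi\|^2\big)\ln R_\omega .
$$

By Cauchy–Schwarz and Eq. (17),

$$
\|Q_\omega\Pi_\omega\phi\|^4\le R_\omega\|\Pi_\omega\phi\|_4^4\le e^{-\delta'Lh_*}.
$$

There are at most $(L+1)^2$ sectors, so $\sum_\omega\|Q_\omega\Pi_\omega\psi\|^2\le2\delta^2+o(1)$. Therefore

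$$
S_A(\psi)\ge|A|\,\langle\min(h(z),Kh_*)\rangle-\big[7\delta'+K\delta^2+o(1)\big]Lh_* .
$$

By Lemma 2 and Eq. (14), the expectation is at least $s-Ch_*/K-o(h_*)$, and $|A|s\asymp Lh_*$. Choosing $K$ large and then $\delta$ small proves (a).

*Upper bound.* The entanglement entropy is at most the Shannon entropy of $z_A$. Hence

$$
S_A(\psi)\le\ln(L+1)+|A|\langle h_A(z)\rangle .
$$

The strings violating Eq. (18) carry weight at most $\delta^2+o(1)$ in $\psi$. For an eigenstate, $\langle h(z)^2\rangle\le Ch_*^2$. By Eq. (2) and Cauchy–Schwarz, these strings contribute at most $C\delta Lh_*$. The same second-moment bound and Lemma 2 give $\langle h(z)\rangle=s+o(h_*)$. Thus

$$
S_A(\psi)\le|A|s+\big[2\delta'+C\delta+o(1)\big]Lh_*,
$$

which proves (b). ∎

### F. Scaling with the locality

Euler's identity $\sum_nr^n/\prod_{j=1}^n(1-q^j)=\prod_{j\ge0}(1-rq^j)^{-1}$ gives

$$
\bar n\equiv\sum_nn\pi_n=\sum_{j\ge0}\frac{rq^j}{1-rq^j}\ge\frac r\gamma .
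$$

If $k=o(L)$, then $\ell\to\infty$, and $h_n=(2kn/3L)\ln\ell+o(h_*)$ for bounded $\gamma n$. The second-moment bounds of Sec. III B control the tails, so

$$
s=(1+o(1))\,\frac{2k}{3L}\,\bar n\ln\ell .
$$

This gives the first three rows of the table, because $\gamma\bar n\to\ln[1/(1-r)]$ as $q\to1$ and $\bar n\to r/(1-r)$ as $q\to0$. The last row follows from $\pi_n\to(1-r)r^n$.

For the corollary, suppose first that $0<\alpha_0<\infty$. Using $1-e^{-t}\le0.64\sqrt t$, we obtain

$$
\frac{Ls/2}{\sqrt L\ln L}\ge\frac{r\sqrt\alpha}{6(1-e^{-4\alpha/3})}-o(1)\ge0.22\,r-o(1).
$$

If $\alpha_0$ is $0$ or $\infty$, then $\ell=o(\sqrt L)$, and the same ratio diverges by Eq. (14). ∎

## IV. Conclusions and outlook

For $\ln L\ll k\le L/2$ and a fixed ratio $\sigma/\sigma_c\in(0,1)$, the low ground-state entropy observed in Ref. [3] cannot be strengthened to an area law or a logarithmic law. At $k=L/2$, the case singled out there, $s$ lies asymptotically between $0.91\,r\ln2$ and $r\ln2$. The ground state then carries a fraction close to $\sigma^2/\mu^2$ of the maximal entropy. The dependence on $k$ is not monotonic, and the smallest order occurs in the double-scaling limit.

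Part (a) also limits variational methods. In this parameter range, a matrix product state with energy $E_{\rm gs}+o(|\mu|L)$ needs bond dimension $e^{\Omega(\sqrt L\ln L)}$. This remains true if the order of the spins is chosen after the couplings are known.

The theorem does not cover $k=O(\ln L)$, $k>L/2$ or $\sigma\ge\sigma_c$. For large fixed $k$, the first row of the table suggests a volume law, but our estimates do not prove one.

## Appendix A: The deformed commutation relation

Set $a=\sqrt{\gamma/M}\sum_Pb_PP$, so that $V=a+a^\dagger$. We prove that on $\mathcal F_N$, with $N=2Lk$,

$$
aa^\dagger=\gamma+q\,a^\dagger a+o(\gamma),\qquad \|a\|\le1+o(1). \tag{A1}
$$

*The sign matrix.* Let $t=\lfloor k/50\rfloor$ and $0.9k\le n\le k$. On $\ell^2(\mathcal P_n)$, let $\mathsf E_{RR'}=\pm1/M_n$ according to whether $R$ and $R'$ commute or anticommute. Let $\mathsf P$ project onto the constants. Define a positive operator $\mathsf K$ by

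$$
\langle f,\mathsf Kf\rangle=\frac1{\binom ntM_{n-t}}\sum_{Q\in\mathcal P_t}\Big|\sum_{R\supset Q}f(R)\Big|^2,
$$

where $R\supset Q$ means that $R$ agrees with $Q$ on the support of $Q$. Let $q_n$ be the eigenvalue of $\mathsf E$ on the constants. We claim that

$$
|q_n|\le e^{-\alpha/8},\qquad |\mathsf E-q_n\mathsf P|\le\frac{C\gamma}k\,\mathsf K+CL^{-3}. \tag{A2}
$$

These operators commute with permutations of the sites, and with permutations of the three Pauli letters at each site. Decompose first under the letter permutations. Then use the eigenspaces of permutation-invariant operators on sets of fixed size, which are spanned by products of differences of indicators [17]. This gives a spanning set of common eigenvectors

$$
f(R)=\prod_{e\in U}\varphi_e(R_e)\prod_{l=1}^i\big(\mathbf 1_{x_l\in\operatorname{supp}R}-\mathbf 1_{y_l\in\operatorname{supp}R}\big).
$$

All the sites here are distinct. Each real function $\varphi_e$ vanishes on the identity and sums to zero over the three letters. Put $j=|U|+i$.

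The event that $\operatorname{supp}R$ contains $U$ and exactly one site of each pair has probability at most $(2n/L)^j$. Conditional on this event, each site of $U$ contributes $2/3$ to the eigenvalue of $\mathsf E$, and each pair contributes $-2/3$. The remaining sites contribute $\mathbb E(-1/3)^J$, where $J$ is hypergeometric with mean at least $(n-j)^2/L$. By the Bernoulli representation, the eigenvalue has modulus at most

$$
(2n/L)^j(2/3)^je^{-2(n-j)^2/3L}\le(2k/L)^je^{-\alpha/8}. \tag{A3}
$$

The last inequality follows by treating $j\le n/2$ and $j>n/2$ separately. For $j\ge6$, the bound is $O(L^{-3})$.

For $j\le5$, let $R$ be uniform and let $Q$ be a uniform substring of $R$ of weight $t$. The eigenvalue of $\mathsf K$ equals

$$
\frac{\binom{L-t}{n-t}}{\binom L{n-t}}\cdot\frac{\mathbb E\big(\mathbb E[f(R)\mid Q]\big)^2}{\mathbb Ef(R)^2}.
$$

The first factor is at least $(1-n/L)^t\ge e^{-\alpha/25}$.

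To bound the second, define $f(Q)$ by the same product formula. Then $\mathbb E[f(Q)\mid R]=\binom tj\binom nj^{-1}f(R)$. Also $\mathbb Ef(Q)^2\le C\,\mathbb Ef(R)^2$, because for bounded $j$ the support event above has probability of order $(n/L)^j$. Cauchy–Schwarz applied to $\mathbb Ef(Q)f(R)$ now bounds the second factor below by a constant. Since $(k/L)e^{-\alpha/8+\alpha/25}\le C\gamma/k$, Eq. (A2) follows.

We also have $q_k=q+o(\gamma)$. If $\alpha\to\infty$, both tend to zero. If $\alpha$ is bounded, then $q_k=\prod(1-4p_i/3)$ with $\sum p_i=\alpha$ and $\sum p_i^2=O(\alpha k/L)$.

*A recursion for partially fixed strings.* For $Q\in\mathcal P_j$, define

$$
T_Q=\Big[\binom kjM_{k-j}\Big]^{-1/2}\sum_{R\in\mathcal P_{k-j}}b_{QR}\,R,\qquad \mathcal N_j=\sum_{Q\in\mathcal P_j}T_Q^\dagger T_Q,
$$

where $b_{QR}=0$ if the supports of $Q$ and $R$ meet. Let $\Lambda_j$ be the norm of $\mathcal N_j$ on $\mathcal F_N$.

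To a vector $\Psi$ associate the vector-valued functions $f_Q^\Psi(R)=\binom kj^{-1/2}b_{QR}R\,\Psi$. Counting the ways to split a string gives

$$
\sum_Q\|f_Q^\Psi\|^2\le N\|\Psi\|^2,\quad \sum_Q\langle f_Q^\Psi,\mathsf Pf_Q^\Psi\rangle=\langle\Psi,\mathcal N_j\Psi\rangle,\quad \sum_Q\langle f_Q^\Psi,\mathsf Kf_Q^\Psi\rangle=\langle\Psi,\mathcal N_{j+t}\Psi\rangle. \tag{A4}
$$

The last identity uses the unitarity of the fixed substring and $\binom kj\binom{k-j}t=\binom k{j+t}\binom{j+t}j$. The first two relations give $\Lambda_j\le N$.

For $j\le3t$, let $\Psi$ be a unit top eigenvector of $\mathcal N_j$ in $\mathcal F_N$. Put $\Psi_Q=T_Q\Psi$, so that $\sum_Q\|\Psi_Q\|^2=\Lambda_j$. Normal ordering in $\Lambda_j^2=\|\sum_QT_Q^\dagger\Psi_Q\|^2$ gives

$$
\Lambda_j^2=\frac1{\binom kjM_{k-j}}\sum_{P\in\mathcal P_k}\Big\|\sum_{Q\subset P}PQ\,\Psi_Q\Big\|^2+\sum_{Q,Q'}\big\langle f_{Q'}^{\Psi_Q},\mathsf Ef_Q^{\Psi_{Q'}}\big\rangle .
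$$

By Cauchy–Schwarz, the first term is at most $\Lambda_j$. The second is at most $\sum_{Q,Q'}\langle f_Q^{\Psi_{Q'}},|\mathsf E|f_Q^{\Psi_{Q'}}\rangle$. Equations (A2) and (A4) then give

$$
\Lambda_j\le1+e^{-\alpha/8}\Lambda_j+\frac{C\gamma}k\Lambda_{j+t}+CNL^{-3}.
$$

Hence $\gamma\Lambda_j\le C+(C/k)\gamma\Lambda_{j+t}$. Starting from $\gamma\Lambda_{4t}\le\gamma N\le Ck^3$, we obtain $\gamma\Lambda_t\le C$ and $\gamma\Lambda_0\le C$.

Finally, take $j=0$. For a unit vector $\Psi$,

$$
\gamma^{-1}\langle\Psi,(aa^\dagger-\gamma-q_ka^\dagger a)\Psi\rangle=\langle f^\Psi,(\mathsf E-q_k\mathsf P)f^\Psi\rangle .
$$

The right side has modulus at most $C\gamma\Lambda_t/k+CNL^{-3}=o(1)$. Since $\|a\|^2=\gamma\Lambda_0\le C$, we may replace $q_k$ by $q$. This proves the first relation in Eq. (A1). Taking norms in it gives the second. ∎

## Appendix B: Proof of Proposition 1

We work first in Fock space, using Eq. (A1), and then pass to individual samples.

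*Atypical transitions.* For spin operators $O_P$ and $\Psi\in\mathcal F_N$, we have $\|\sum b_P^\dagger O_P\Psi\|^2\le(N+1)\sum\|O_P\Psi\|^2$. The part of $a^\dagger$ belonging to any set of atypical transitions therefore has norm $O(L^{-10})$.

If both $m\to m'$ and $m'\to m$ are typical, then $(1-\theta)|m|\le2\eta$, so $|m|<\tau$. Also, no typical transition leads from $|m|<\tau$ to $|m'|\ge\tau$. Hence

$$
v^\dagger=a^\dagger\chi+O(L^{-10}),\qquad a\chi=\chi a\chi+O(L^{-10}). \tag{B1}
$$

With Eq. (A1), these give the two norm bounds and Eq. (10) in Fock space. Equations (8) and (9) give $ax=q\,xa+o(\gamma)$.

*A sum of squares.* The operator $Y=1-a^\dagger a-x$ conserves the boson number and satisfies $aY=qYa+o(\gamma)$. Suppose its lowest eigenvalue on $\mathcal F_N$ is $-\lambda<0$, with unit eigenvector $\Psi$. Then

$$
-\lambda\|a\Psi\|^2=\langle a\Psi,aY\Psi\rangle\ge-q\lambda\|a\Psi\|^2-o(\gamma).
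$$

Thus $\lambda\|a\Psi\|^2=o(1)$. Since $x\le1$, we also have $\lambda\le\|a\Psi\|^2$. It follows that $-o(1)\le Y\le1$.

Now write

$$
1+r-\mathcal H=(a-\sqrt r)^\dagger(a-\sqrt r)+Y+(x-D).
$$

For a unit vector $\Psi\in\mathcal F_{Lk}$, put $\rho=\|(a-\sqrt r)\Psi\|+\|Y\Psi\|$. The identity and Eq. (9) give $\rho^2\le2\langle1+r-\mathcal H\rangle+o(1)$.

Since $1-\sqrt r\,a^\dagger-x=Y+a^\dagger(a-\sqrt r)$, we have $\Psi=x\Psi+\sqrt r\,a^\dagger\Psi+O(\rho)$. Iterating $J$ times gives

$$
\Psi=\sum_{j<J}r^{j/2}(a^\dagger)^jx\Psi+O(\rho)+O(r^{J/4}),
$$

with constants independent of $J$.

For fixed $j$, we have $(1-\chi)(a^\dagger)^jx=o(1)$. Indeed, $x=o(1)$ on $|m|\le1/2$, and $j$ typical transitions starting from $|m|>1/2$ end at $|m|\ge3^{-j}/2-j\eta>\tau$. Letting $J\to\infty$ slowly gives $\|(1-\chi)\Psi\|\le C\rho+o(1)$. Together with Eq. (B1), this proves Eq. (11) on $\mathcal F_{Lk}$.

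*Individual samples.* The norm bounds and Eqs. (10) and (11) involve matrix polynomials of degree at most 2. Apply Eq. (5) with $n=\lfloor Lk/2\rfloor$ and $t=1+k^{-1/2}$. For the one-sided inequality (11), which has the form $-C\le Z\le o(1)$, apply it to $Z+C$. All these statements then hold with probability tending to one. In particular, the largest eigenvalue $\lambda_{\max}$ of $\mathcal H$ is at most $1+r+o(1)$.

*A trial state.* Let $\tilde a^\dagger$ be the typical part of $a^\dagger$, and let $\Phi_0$ be the boson vacuum with all spins up. Define unit vectors $\Phi_n=\tilde a^\dagger\Phi_{n-1}/\beta_n$. They are orthogonal, because their boson numbers differ.

With $\beta_0=0$, we have $\|\tilde a\Phi_{n-1}\|\ge\beta_{n-1}$. Equation (A1) therefore gives

$$
\beta_n^2\ge\gamma+q\beta_{n-1}^2-o(\gamma),\qquad\text{and hence}\qquad \beta_n^2\ge(1-o(1))(1-q^n).
$$

The vector $\Phi_n$ is supported on $|m-\theta^n|\le n\eta$. For fixed $K$ and $n\le K/\gamma$, Eq. (4) gives $D=q^n+o(1)$ on this support. Here we use its second relation when $\alpha_0<\infty$, and its first when $\alpha_0=\infty$ and $n\ge1$.

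Let $\Psi$ be the normalization of $\sum_{n\le K/\gamma}\sqrt{\pi_n}\,\Phi_n$. Given $\varepsilon>0$, we have for large $K$ and $L$

$$
\langle\Psi,\mathcal H\Psi\rangle\ge\sum_{n\ge0}\pi_nq^n+2\sqrt r\sum_{n\ge1}\sqrt{\pi_n\pi_{n-1}(1-q^n)}-\varepsilon=1+r-\varepsilon .
$$

Thus $\mathbb E[\lambda_{\max}\|\Psi(g)\|^2]\ge1+r-\varepsilon$.

It remains to remove the weight $\|\Psi(g)\|^2$. In any spin state, the squared expectations of the $3^k$ strings on a fixed support sum to at most $2^k$. Hence $\lambda_{\max}$ is a $(2/3)^{k/2}$-Lipschitz function of $g$, a commutation-index bound of the kind used in Ref. [18]. Gaussian concentration gives

$$
\mathbb P\big(|\lambda_{\max}-\mathbb E\lambda_{\max}|>u\big)\le2e^{-u^2(3/2)^k/2}.
$$

By Eq. (6), $\mathbb E\|\Psi(g)\|^4\le9^{K/\gamma}\le9^L$, whereas $(3/2)^k\gg L$. Cauchy–Schwarz shows that deviations larger than $\varepsilon$ contribute $o(1)$ to the weighted mean. Therefore $\mathbb E\lambda_{\max}\ge1+r-2\varepsilon-o(1)$, and concentration completes the proof. ∎
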